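\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Accelerated Alternating Direction Method of Multipliers: a Short Proof of the $O(1/K)$ Nonergodic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Lin proved that an accelerated, linearized Alternating Direction Method of Multipliers (ADMM) satisfies $|F(\x^K)-F(\x^*)|\leq O(1/K)$ and $\|\A\x^K-\bb\|\leq O(1/K)$ at its last iterate, where $F$ is a separable convex objective and $\A\x=\bb$ is the constraint. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The main observation is that, after one square is completed, the decrease of their energy follows directly from the usual proximal gradient inequality for the augmented Lagrangian. The multiplier step needs no estimate of its own. The constraint error is then bounded through the diameter of a ball that contains all the multipliers. The resulting constant is slightly better than the original one, and it cannot be reduced by any absolute factor.
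\end{abstract}

\section{Introduction}

This paper concerns the two-block convex program
\begin{equation}\label{problem}
\min_{\x=(\x_1,\x_2)} F(\x)=f(\x)+h(\x),\quad s.t.\quad \A\x=\A_1\x_1+\A_2\x_2=\bb,
\end{equation}
with $\x_i\in\mathbb{R}^{n_i}$, $f(\x)=f_1(\x_1)+f_2(\x_2)$ and $h(\x)=h_1(\x_1)+h_2(\x_2)$. Throughout, $f_i$ is convex with an $L_i$-Lipschitz gradient, $L_i\geq0$, and $h_i$ is proper, closed and convex. We fix an arbitrary KKT point $(\x^*,\lambda^*)$, so that $\A\x^*=\bb$ and $-\A^T\lambda^*\in\partial F(\x^*)$. The Lagrangian gap
\begin{equation}\label{gap}
G(\x)=F(\x)-F(\x^*)+\langle\lambda^*,\A\x-\bb\rangle
\end{equation}
is then convex and nonnegative, and $G(\x^*)=0$. Norms are Euclidean for vectors and spectral for matrices, and $\|\vv\|_\M^2=\langle\vv,\M\vv\rangle$ for $\M\succeq0$.

ADMM \cite{Boyd} solves (\ref{problem}) by updating $\x_1$, $\x_2$ and a multiplier in turn. The proximal steps on $h_i$ give the iterates a structure, such as sparsity, that averaging can remove. Following \cite{LiLin}, we therefore distinguish two kinds of rates.
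\begin{definition}\label{def}
A rate is called nonergodic when it holds at the output of the most recent proximal steps, and ergodic when it holds at a weighted average of all such outputs.
\end{definition}

For the classical ADMM, He and Yuan \cite{HeYuan} proved an $O(1/K)$ ergodic rate, while Davis and Yin \cite{DavisYin} obtained an $o(1/\sqrt K)$ nonergodic rate. Li and Lin \cite{LiLin} modified the accelerated method of Ouyang et al.\ \cite{Ouyang} and reached $O(1/K)$ in the nonergodic sense. This is their main theorem, and the result that we prove again here. They also gave a matching lower complexity bound, which we do not revisit.

Several later papers give more streamlined analyses of related methods. Tran-Dinh \cite{PAPA} treated an alternating quadratic penalty method, which has no multiplier. Tran-Dinh and Zhu \cite{TZ1,TZ2} included a multiplier, with a different dual update and a larger proximal weight than in \cite{LiLin}. Sabach and Teboulle \cite{FLAG} built a general framework whose output is an average of proximal outputs, and hence ergodic in the sense of Definition \ref{def}. Luo and Zhang \cite{LuoZhang} derived nonergodic methods from a differential equation, and Zhang, Xia and Li \cite{ZXL} from a prediction-correction framework. Recently, Zhang et al.\ \cite{ZSPY} gave a short last-iterate analysis of Lagrangian methods with a growing penalty, a vanishing proximal weight and no extrapolation. These analyses are carried out for iterations other than that of \cite{LiLin}.

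\subsection{Contributions}

We prove the theorem of \cite{LiLin} with no change to the algorithm and no extra assumption. The proof applies one standard descent inequality, which we also prove, at one point per iteration. Each of the three terms on its right-hand side is at most the corresponding term on the left-hand side of the previous iteration. There are no primal-dual cross terms to cancel, no three-point identity for the multiplier, and no lemma on sequences.

The proof removes one term from the constant of \cite{LiLin}. It also covers the method without linearization, whose analysis is omitted there. Finally, an example shows that the new constant in the constraint bound is the best possible uniformly over the parameter range. Section \ref{compare_sec} states which ingredients come from earlier work.

\section{Review of the Accelerated ADMM in \cite{LiLin}}\label{review_sec}

Fix $\beta>0$ and $0\leq\tau<1$. For $k\geq0$, put
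\[
t_k=1+k(1-\tau),\qquad \eta_i^k=L_i+\beta t_k\|\A_i\|^2,\qquad
q_k(\x)=\langle\lambda^k,\A\x-\bb\rangle+\frac{\beta t_k}{2}\|\A\x-\bb\|^2 .
\]
Thus $\LL_k=F+q_k$ is the augmented Lagrangian of iteration $k$. We write $\nabla_i$ for the gradient in block $i$. From arbitrary $\lambda^0$ and $\y^0=\x^0$, the method ALADMM-NE performs
\begin{subequations}\label{alg}
\begin{align}
\x_1^{k+1}&\in\argmin_{\x_1}\ h_1(\x_1)+\langle\nabla f_1(\y_1^k)+\nabla_1q_k(\y_1^k,\y_2^k),\x_1\rangle+\frac{\eta_1^k}{2}\|\x_1-\y_1^k\|^2,\label{step1}\\
\x_2^{k+1}&\in\argmin_{\x_2}\ h_2(\x_2)+\langle\nabla f_2(\y_2^k)+\nabla_2q_k(\x_1^{k+1},\y_2^k),\x_2\rangle+\frac{\eta_2^k}{2}\|\x_2-\y_2^k\|^2,\label{step2}\\
\lambda^{k+1}&=\lambda^k+\beta\tau(\A\x^{k+1}-\bb),\label{step3}\\
\y^{k+1}&=\x^{k+1}+\frac{t_k-1}{t_{k+1}}(\x^{k+1}-\x^k).\label{step4}
\end{align}
\end{subequations}
This is Algorithm 1 of \cite{LiLin}, with its parameter $\theta^k$ written as $1/t_k$. The minimizers exist when $\eta_i^k>0$. In the degenerate case $\eta_i^k=0$, their existence is part of the definition of the method.

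Define the positive semidefinite matrices $\M_k$ and the constant $C$ by
\begin{equation}\label{MC}
\M_k=\diag\left(\eta_1^k\I-\beta t_k\A_1^T\A_1,\ \eta_2^k\I\right),\qquad
C=\frac{1}{2\beta}\|\lambda^0-\lambda^*\|^2+\frac12\|\x^0-\x^*\|_{\M_0}^2 .
\end{equation}
Theorem 1 of \cite{LiLin} states that, for $0<\tau<1$ and all $K\geq0$,
\begin{equation}\label{rate}
-\frac{D\|\lambda^*\|}{t_K}\leq F(\x^{K+1})-F(\x^*)\leq\frac{C+D\|\lambda^*\|}{t_K},
\qquad \|\A\x^{K+1}-\bb\|\leq\frac{D}{t_K},
\end{equation}
where $D=2\left(\sqrt{2\beta C}+\|\lambda^0-\lambda^*\|\right)/\beta$. This constant is denoted by $2\tau C_1$ there.

The original proof has two stages. The first derives an energy inequality with the help of three auxiliary multiplier sequences \cite[Lemma 1, Proposition 2]{LiLin}. The second bounds a weighted sum of constraint residuals, and recovers the last residual by solving a recursion coordinate by coordinate \cite[Proposition 3, Lemma 2]{LiLin}. We use none of these results.

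\section{A Short Proof of the $O(1/K)$ Nonergodic Convergence Rate}

Section \ref{rate_sec} contains the whole proof. Section \ref{exact_sec} treats the method without linearization, and Section \ref{compare_sec} compares the argument with earlier ones.

\subsection{The Convergence Rate Analysis}\label{rate_sec}

Let $\mu_k(\x)=\lambda^k+\beta t_k(\A\x-\bb)$. All the bounds in (\ref{rate}) will come from the following estimate.

\begin{proposition}\label{energy}
For every $k\geq0$, the iterates of (\ref{alg}) satisfy
\[
t_kG(\x^{k+1})+\frac{1}{2\beta}\|\mu_k(\x^{k+1})-\lambda^*\|^2\leq C.
\]
\end{proposition}

To prepare for its proof, we check that the two primal steps together satisfy the same inequality as a single proximal gradient step on $\LL_k$.

\begin{lemma}\label{descent}
For every $k\geq0$ and $\uu\in\operatorname{dom}F$,
\[
\LL_k(\x^{k+1})+\frac12\|\x^{k+1}-\uu\|_{\M_k}^2\leq\LL_k(\uu)+\frac12\|\y^k-\uu\|_{\M_k}^2 .
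\]
\end{lemma}
\begin{proof}
Drop the index $k$, and write $\x^+=\x^{k+1}$, $\dd=\x^+-\y$ and $\w=(\x_1^+,\y_2)$. Linearizing $f$ at $\y$ and $q$ at $\w$ gives the convex minorant
\[
\ell(\x)=h(\x)+f(\y)+\langle\nabla f(\y),\x-\y\rangle+q(\w)+\langle\nabla q(\w),\x-\w\rangle\leq\LL(\x).
\]
Since $f_i$ is $L_i$-smooth and $\x^+-\w=(0,\dd_2)$,
\begin{equation}\label{error}
\LL(\x^+)-\ell(\x^+)\leq\frac{L_1}{2}\|\dd_1\|^2+\frac{L_2}{2}\|\dd_2\|^2+\frac{\beta t}{2}\|\A_2\dd_2\|^2\leq\frac12\|\dd\|_\M^2 .
\end{equation}
Since $\nabla_1q(\y)=\nabla_1q(\w)-\beta t\A_1^T\A_1\dd_1$, the optimality conditions of (\ref{step1}) and (\ref{step2}) say that $-\M\dd\in\partial\ell(\x^+)$. Hence
\begin{align*}
\LL(\x^+)-\LL(\uu)&\leq\ell(\x^+)-\ell(\uu)+\frac12\|\dd\|_\M^2\\
&\leq\langle\M\dd,\uu-\x^+\rangle+\frac12\|\dd\|_\M^2=\frac12\|\y-\uu\|_\M^2-\frac12\|\x^+-\uu\|_\M^2.\qedhere
\end{align*}
\end{proof}

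\begin{proof}[Proof of Proposition \ref{energy}]
Completing the square gives, for all $\x$,
\begin{equation}\label{square}
t_k\left(\LL_k(\x)-F(\x^*)\right)+\frac{1}{2\beta}\|\lambda^k-\lambda^*\|^2=t_kG(\x)+\frac{1}{2\beta}\|\mu_k(\x)-\lambda^*\|^2 .
\end{equation}
Apply Lemma \ref{descent} at $\uu^k=\left((t_k-1)\x^k+\x^*\right)/t_k$ and multiply by $t_k$. By (\ref{square}), the result is
\begin{equation}\label{key}
\begin{aligned}
E_k:={}&t_kG(\x^{k+1})+\frac{1}{2\beta}\|\mu_k(\x^{k+1})-\lambda^*\|^2+\frac12\|t_k(\x^{k+1}-\uu^k)\|_{\M_k/t_k}^2\\
\leq{}&t_kG(\uu^k)+\frac{1}{2\beta}\|\mu_k(\uu^k)-\lambda^*\|^2+\frac12\|t_k(\y^k-\uu^k)\|_{\M_k/t_k}^2 .
\end{aligned}
\end{equation}
For $k=0$ we have $t_0=1$ and $\uu^0=\x^*$, so the second line equals $C$. For $k\geq1$ we have $t_k-1=t_{k-1}-\tau$, and therefore
\begin{subequations}
\begin{align}
t_kG(\uu^k)&\leq(t_{k-1}-\tau)G(\x^k)\leq t_{k-1}G(\x^k),\label{match1}\\
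\mu_k(\uu^k)&=\lambda^k+\beta(t_{k-1}-\tau)(\A\x^k-\bb)=\mu_{k-1}(\x^k),\label{match2}\\
t_k(\y^k-\uu^k)&=\x^k-\x^*+(t_{k-1}-1)(\x^k-\x^{k-1})=t_{k-1}(\x^k-\uu^{k-1}).\label{match3}
\end{align}
\end{subequations}
Here (\ref{match1}) holds because $G$ is convex and $G\geq0=G(\x^*)$, (\ref{match2}) is the multiplier step (\ref{step3}), and (\ref{match3}) is the extrapolation step (\ref{step4}). Also $\M_k/t_k\preceq\M_{k-1}/t_{k-1}$, as only the terms $L_i/t_k$ depend on $k$. So the second line of (\ref{key}) is at most $E_{k-1}$, term by term. Thus $E_k\leq C$ for all $k$, and the last term of $E_k$ is nonnegative.
\end{proof}

\begin{theorem}\label{main}
Let $\beta>0$ and $0\leq\tau<1$. For every $K\geq0$, the iterates of (\ref{alg}) satisfy
\[
-\frac{D\|\lambda^*\|}{1+K(1-\tau)}\leq F(\x^{K+1})-F(\x^*)\leq\frac{C+D\|\lambda^*\|}{1+K(1-\tau)}
\]
and
\[
\|\A\x^{K+1}-\bb\|\leq\frac{D}{1+K(1-\tau)},
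\]
where $C$ is given in (\ref{MC}) and $D=2\sqrt{2\beta C}/\beta$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the closed ball with center $\lambda^*$ and radius $\sqrt{2\beta C}$. It contains $\lambda^0$ by (\ref{MC}), and every point $\mu_k(\x^{k+1})=\lambda^k+\beta t_k(\A\x^{k+1}-\bb)$ by Proposition \ref{energy}. Since $0\leq\tau\leq t_k$, step (\ref{step3}) places $\lambda^{k+1}$ on the segment from $\lambda^k$ to this point. By induction, every $\lambda^k$ lies in $\mathcal B$. Therefore
\[
\beta t_K\|\A\x^{K+1}-\bb\|=\|\mu_K(\x^{K+1})-\lambda^K\|\leq2\sqrt{2\beta C},
\]
which is the constraint bound. Proposition \ref{energy} also gives $0\leq G(\x^{K+1})\leq C/t_K$. The two bounds on the objective now follow from (\ref{gap}) and the Cauchy--Schwarz inequality.
\end{proof}

Our $D$ is that of \cite{LiLin} minus $2\|\lambda^0-\lambda^*\|/\beta$, so Theorem \ref{main} implies their theorem in full.

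\subsection{The Method without Linearization}\label{exact_sec}

Li and Lin also consider the case $f=0$ with (\ref{step1}) and (\ref{step2}) replaced by
\[
\x_1^{k+1}\in\argmin_{\x_1}\LL_k(\x_1,\y_2^k),\qquad \x_2^{k+1}\in\argmin_{\x_2}\LL_k(\x_1^{k+1},\x_2).
\]
Assume that these minimizers exist, and take $\M_k=\diag(0,\beta t_k\A_2^T\A_2)$. In the proof of Lemma \ref{descent}, the estimate (\ref{error}) becomes the equality $\LL(\x^+)-\ell(\x^+)=\frac12\|\dd\|_\M^2$. The optimality conditions again read $-\M\dd\in\partial\ell(\x^+)$, because $\nabla_2q(\x^+)=\nabla_2q(\w)+\beta t\A_2^T\A_2\dd_2$. As $\M_k/t_k$ is constant, the rest of the proof is unchanged. Hence Theorem \ref{main} holds for this method with
\[
C=\frac{1}{2\beta}\|\lambda^0-\lambda^*\|^2+\frac{\beta}{2}\|\A_2(\x_2^0-\x_2^*)\|^2 .
\]

\subsection{Comparison with the Earlier Proofs}\label{compare_sec}

Several ingredients above are known. Lemma \ref{descent} is a two-block form of the inequality of Beck and Teboulle \cite{FISTA}. Inequalities of this kind were used to accelerate alternating steps by Chambolle and Pock \cite{CP} and by Tran-Dinh \cite{PAPA}, and the augmented Lagrangian serves as a merit function in \cite{TZ1,TZ2}. The test point $\uu^k$ and the identity (\ref{match3}) are standard for accelerated gradient methods \cite{Tseng}. Completing the square is familiar from the scaled form of ADMM \cite{Boyd}. The energy $E_k$ is due to Li and Lin, who denote $\mu_k(\x^{k+1})$ by $\hat\lambda^{k+1}$ and also have the identity (\ref{match2}).

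The induction in the proof of Theorem \ref{main} is the geometric content of \cite[Lemma 2]{LiLin}. Later treatments of that lemma appear in \cite{Book} and \cite[Lemma 4]{HHF}, and we do not claim the first short proof of it. A diameter bound, with constants of the same form as ours, is used in \cite[Theorem 3.1]{ZSPY}, where the dual step size equals the penalty.

The step that we have not seen elsewhere is the use of (\ref{square}). It identifies the gap term and the multiplier term of the energy, taken together, with the function $t_k\LL_k$ up to a constant. In \cite{LiLin}, and also in the later analyses \cite{FLAG,LuoZhang,ZXL,ZSPY}, the change in the multiplier term is produced by a three-point identity, and the terms left over must be balanced against the primal estimate. With (\ref{square}), that change is already contained in Lemma \ref{descent}, so this part of the argument disappears. Table \ref{table} summarizes the differences from the original proof.

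\begin{table}[ht]
\centering
\begin{tabular}{p{0.2\textwidth}|p{0.37\textwidth}|p{0.31\textwidth}}
\hline\hline
Task & Proof in \cite{LiLin} & Section \ref{rate_sec}\\
\hline\hline
Primal steps & Two test points and one auxiliary multiplier per block & Lemma \ref{descent} at one point\\
\hline
Multiplier term & A third auxiliary multiplier, a three-point identity and an error estimate & Identities (\ref{square}) and (\ref{match2})\\
\hline
Constraint error & A bound on summed residuals and a lemma on sequences & Convexity of a ball\\
\hline\hline
\end{tabular}
\caption{The steps of the two proofs of (\ref{rate}).}\label{table}
\end{table}

\section{Tightness of the Constant for the Constraint Error}

Bounding the distance between two points of $\mathcal B$ by the diameter may look wasteful. The following example, which is not needed for Theorem \ref{main}, shows that the two points can be almost antipodal.

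\begin{proposition}\label{tight}
For every $\gamma<1$ there are an instance of (\ref{problem}), an initialization, parameters $\beta>0$ and $\tau\in(0,1)$, and an index $K$ such that $\|\A\x^{K+1}-\bb\|>\gamma D/t_K$, with $D$ as in Theorem \ref{main}.
\end{proposition}
\begin{proof}
Let $K\geq2$, $\phi=\pi/(K+1)$, $s=\sin\phi$ and $c=\cos\phi$. Take $\x_1\in\mathbb R$, $\x_2\in\mathbb R^2$ and
\[
f_1(\x_1)=\tfrac12\x_1^2,\quad f_2=h_1=h_2=0,\quad \A_1=0,\quad \A_2=\diag(1,s),\quad \bb=0,
\]
with $L_1=1$, $L_2=0$, $\beta=1$, $\x^0=0$ and $\lambda^0=(0,1)$. The only KKT point is the origin, so $C=1/2$ and $D=2$. The block $\x_1^k$ and the first coordinates of $\x_2^k$ and $\lambda^k$ remain zero.

Let $z_k$ and $m_k$ be the second coordinates of $t_k(\y_2^k-\uu_2^k)$ and $\mu_k(\uu^k)$. Then $z_0=0$ and $m_0=1$, and (\ref{step2}), (\ref{match2}) and (\ref{match3}) give
\[
z_{k+1}=z_k-s(m_k+sz_k),\qquad m_{k+1}=m_k+sz_{k+1}.
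\]
Each step multiplies the complex number $m_k-\mathrm{i}cz_k$ by $ce^{\mathrm{i}\phi}$. Thus $m_k=c^k\cos(k\phi)$, and the second coordinate of $\mu_K(\x^{K+1})$ is $m_{K+1}=-c^{K+1}$. By (\ref{step3}) and Theorem \ref{main}, $\|\lambda^{k+1}-\lambda^k\|\leq2\tau$, so the second coordinate of $\lambda^K$ is at least $1-2K\tau$. Hence
\[
t_K\|\A\x^{K+1}-\bb\|=\|\mu_K(\x^{K+1})-\lambda^K\|\geq1+\cos^{K+1}\left(\frac{\pi}{K+1}\right)-2K\tau .
\]
The right-hand side exceeds $2\gamma$ if we first take $K$ large and then $\tau$ small.
\end{proof}

Proposition \ref{tight} concerns constants valid for all $\tau\in(0,1)$. It does not exclude a better constant for one fixed $\tau$.

\section{Conclusions}

We have given a short proof of the $O(1/K)$ nonergodic rate of the accelerated ADMM of Li and Lin, with a slightly smaller constant. The energy estimate is the proximal gradient inequality for the augmented Lagrangian, written with a completed square. The multiplier step and the extrapolation step make consecutive instances of this inequality match term by term. The constraint bound follows because the multipliers never leave a fixed ball.

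\small
\begin{thebibliography}{99}

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

\bibitem{LiLin} H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366, 2016.

\bibitem{HeYuan} B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numerical Analysis}, 50(2):700--709, 2012.

\bibitem{DavisYin} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.

\bibitem{Ouyang} Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao. An accelerated linearized alternating direction method of multipliers. \emph{SIAM J. Imaging Sciences}, 8(1):644--681, 2015.

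\bibitem{PAPA} Q. Tran-Dinh. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367, 2017.

\bibitem{TZ1} Q. Tran-Dinh and Y. Zhu. Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates. arXiv:1806.05280, 2018.

\bibitem{TZ2} Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. arXiv:1903.05282, 2019.

\bibitem{FLAG} S. Sabach and M. Teboulle. Faster Lagrangian-based methods in convex optimization. arXiv:2010.14314, 2020.

\bibitem{LuoZhang} H. Luo and Z. Zhang. A unified differential equation solver approach for separable convex optimization: splitting, acceleration and nonergodic rate. arXiv:2109.13467, 2021.

\bibitem{ZXL} T. Zhang, Y. Xia, and S. Li. Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates. arXiv:2304.02459, 2023.

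\bibitem{ZSPY} B. Zhang, H. Song, X. Pang, and Y. Yang. A Lagrangian framework with faster ergodic and nonergodic convergence rates for convex optimization. arXiv:2612.04964, 2026.

\bibitem{FISTA} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{CP} A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. \emph{SMAI J. Computational Mathematics}, 1:29--54, 2015.

\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.

\bibitem{Book} Z. Lin, H. Li, and C. Fang. \emph{Alternating Direction Method of Multipliers for Machine Learning}. Springer, 2022.

\bibitem{HHF} X. He, R. Hu, and Y.-P. Fang. Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem. arXiv:2103.10118, 2021.

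\end{thebibliography}
\end{document}
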